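\documentclass{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\soft}{\mathrm{soft}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\etr}{\epsilon_{\mathrm{tr}}}

\title{First-Moment Stability Suffices for Dimension-Free\\ Generalization of Gradients under Heavy-Tailed Noise}
\author{Claude}
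\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithmic stability gives dimension-free bounds on the distance between the empirical and population gradients at the output of a training algorithm. For gradient noise with a finite $p$th moment, $p\in(1,2]$, Chen, Wei, Yuan and Luo proved the bound $O(\epsilon+n^{-(p-1)/p})$, where $\epsilon$ is a worst-case root-mean-square stability parameter. This parameter is dominated by rare events, and it can be infinite even for plain SGD. We show that for smooth nonconvex losses a first moment is enough. If replacing one of the $n$ samples moves the output by $\epsilon_1$ on average, then the expected gradient discrepancy is $O(\epsilon_1\log^{3/2}n+n^{-(p-1)/p})$ in every dimension. This is optimal up to the logarithmic factor. The same argument gives a nearly linear bound for the smoothed gradients that certify Goldstein stationarity of nonsmooth losses. Instead of truncating the noise alone, the proof replaces the algorithm by a Lipschitz map on a torus, which is assembled from one-dimensional projections by robust regression. We obtain a guarantee for multi-pass SGD without clipping, and polynomially better rates for all five methods analyzed by Chen et al. We also prove that neither first-moment gradient stability nor Wasserstein stability yields such a bound.
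\end{abstract}

\section{Introduction}

A learning algorithm aims to minimize the population risk
\begin{equation*}
F(x)=\E_{\xi\sim\mathcal D}[f(x;\xi)],\qquad x\in\R^d,
\end{equation*}
where $\mathcal D$ is an unknown distribution on a space $\Xi$. It sees only an i.i.d.\ sample $S=(\xi_1,\dots,\xi_n)$, and so it works with the empirical risk
\begin{equation*}
F_S(x)=\frac1n\sum_{i=1}^n f(x;\xi_i).
\end{equation*}
For nonconvex losses, optimization theory shows that the output $A(S)$ has a small empirical gradient. To conclude that its population gradient is small, one has to bound $\|\nabla F(A(S))-\nabla F_S(A(S))\|$.

Algorithmic stability does this without dependence on $d$. \citet{lei2023} bounded the expected discrepancy by $O(\epsilon+n^{-1/2})$ under bounded variance. Here $\epsilon^2$ bounds the mean \emph{squared} change in the gradient when one sample is replaced, uniformly over datasets. \citet{chen2026} extended the result to noise with only a $p$th moment. They obtained $O(\epsilon+n^{-(p-1)/p})$, together with a counterpart for nonsmooth losses.

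The square in the definition of $\epsilon$ is costly. Replacing a sample often has little effect on most runs of a nonconvex method, while a few runs end somewhere else entirely. If the output moves by a unit distance with probability $\theta$, then the mean change is $\theta$, but the root mean square is $\sqrt\theta$. Under heavy-tailed noise the root mean square need not be finite. For the signed expectation of the gap in function values, first moments suffice by linearity \citep{hardt2016,lei2020}. The gradient discrepancy has a norm inside the expectation, so that argument is unavailable. The classical substitute loses a square root, even for bounded scalar losses \citep{devroye1979,bousquet2002}.

We show that the first moment of the change in the output controls the gradient discrepancy almost linearly. Table~\ref{tab:compare} places the result among earlier bounds. Our contributions are the following.
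\begin{itemize}[leftmargin=0.6cm,itemsep=0pt]
\item For $L$-smooth losses with $p$th noise moment at most $\sigma_p^p$, we prove the bound
\[
C\bigl(L\epsilon_1\log^{3/2}(en)+\sigma_pn^{-(p-1)/p}\bigr)
\]
with an absolute constant $C$ (Theorem~\ref{thm:smooth}). The parameter $\epsilon_1$ is the change in the output, averaged over the data, the replaced index and the random seed. The bound covers multi-pass SGD without clipping, and it improves the exponents of \citet{chen2026} for clipped and normalized SGD.
\item For nonsmooth losses, we bound the discrepancy of the smoothed gradients almost linearly in a truncated first-moment stability parameter (Theorem~\ref{thm:nonsmooth}). The earlier theorem gives the power $(p-1)/p$ of this parameter.
\item We prove that the smooth bound is optimal up to its logarithmic factor. We also show that its hypothesis cannot be replaced by first-moment gradient stability or by Wasserstein stability, and that the nonsmooth bound of \citet{chen2026} cannot be improved in terms of their own parameter.
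\end{itemize}

\begin{table}[t]
\centering\small
\caption{Bounds on the expected gradient discrepancy, with problem constants omitted. The parameters $\epsilon$, $\epsilon_1$ and $\etr$ are defined in \eqref{eq:old}, Definition~\ref{def:stab} and \eqref{eq:etr}.}
\label{tab:compare}
\vspace{4pt}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}llll@{}}
\toprule
Problem & Reference & Bound & Stability\\
\midrule
Smooth & \citet{lei2023}, $p=2$ & $O(\epsilon+n^{-1/2})$ & second moment, worst-case data\\
& \citet{chen2026} & $O(\epsilon+n^{-(p-1)/p})$ & second moment, worst-case data\\
& Theorem~\ref{thm:smooth} & $O(\epsilon_1\log^{3/2}n+n^{-(p-1)/p})$ & first moment, random data\\
& Proposition~\ref{prop:tight} & $\Omega(\epsilon_1+n^{-(p-1)/p})$ & \\
\midrule
Nonsmooth & \citet{chen2026} & $O(\etr^{(p-1)/p}+n^{-(p-1)/p})$ & truncated first moment\\
& Theorem~\ref{thm:nonsmooth} & $O(\etr\log^{3/2}n+n^{-(p-1)/p})$ & truncated first moment\\
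\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:smooth} and~\ref{sec:nonsmooth} treat smooth and nonsmooth losses, each with applications. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work}\label{sec:related}

\subsection{Stability and Generalization}

First-moment notions of stability go back at least to \citet{devroye1979}. For bounded losses they control the absolute generalization gap by the square root of the stability parameter \citep{bousquet2002}. Under uniform stability, \citet{feldman2019} and \citet{bousquet2020} obtained nearly linear high-probability bounds, and \citet{nguyen2026a} removed the last factor of $\log n$. Our stability notion is the $\ell_1$ on-average model stability of \citet{lei2020}, who used it for the signed expected gap.

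For gradients, the closest results are those of \citet{lei2023}, \citet{chen2026} and \citet{nguyen2026b}. The last paper proves sharp concentration inequalities in Hilbert space and deduces high-probability bounds for bounded gradients. It assumes worst-case sensitivities, possibly in mean square over the seed. None of these results is linear in a first moment of the sensitivity.

\subsection{Heavy-Tailed and Nonsmooth Optimization}

Clipping and normalization both attain optimal oracle complexity under a $p$th moment condition \citep{zhang2020,hubler2025}. For nonsmooth losses, the online-to-nonconvex conversion of \citet{cutkosky2023} finds Goldstein stationary points, also under heavy tails \citep{liu2026}. \citet{chen2026} analyzed these methods when they sample with replacement from a fixed dataset, and we use their optimization bounds unchanged. Another line of work studies heavy-tailed SGD through the Wasserstein distance between output laws \citep{raj2023}.

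\subsection{Lipschitz Approximation}

Changing a function on a small set to make it Lipschitz is a classical device. \citet{ambrosio2018} gave dimension-free versions for Sobolev functions on Gaussian spaces. \citet{ouyang2026} used an obstacle problem to prove a dimension-free weak type $(1,1)$ inequality, and \citet{nguyen2026b} applied a related decomposition to test functions on product spaces. Our scalar approximation step is in this spirit. It is assembled from standard facts about gradient constraints, familiar from sandpile models \citep{evans1997}, and we claim no novelty for it. The passage from scalars to vectors borrows the idea that a vector can be recovered exactly from partly corrupted linear measurements \citep{candes2005}. We implement it with a winsorized regression estimator of the kind introduced by \citet{huber1973}.

\section{Generalization Bounds in the Smooth Case}\label{sec:smooth}

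This section states and proves the main theorem and then applies it to stochastic gradient methods.

\subsection{Problem Setting}

We write $\|\cdot\|$ for the Euclidean norm and $\ell_n=\log(en)$. The letter $C$ denotes an absolute constant that may change from line to line, and $\widetilde O$ hides powers of $\ell_n$. An algorithm $A$ is a measurable function of the dataset and of a seed that is independent of all samples. Let $S'=(\xi_1',\dots,\xi_n')$ be an independent copy of $S$, and let $S^{(i)}$ be $S$ with $\xi_i$ replaced by $\xi_i'$. Two datasets are neighbors if they differ in one sample. As in \citet{chen2026}, runs on different datasets share the seed, and we make the following two assumptions.

\begin{assumption}\label{ass:smooth}
For every $\xi\in\Xi$, the map $\nabla f(\cdot;\xi)$ is $L$-Lipschitz, where $L>0$.
\end{assumption}

\begin{assumption}\label{ass:moment}
For some $p\in(1,2]$ and $\sigma_p>0$, we have $\E_\xi\|\nabla f(x;\xi)-\nabla F(x)\|^p\le\sigma_p^p$ at every $x\in\R^d$.
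\end{assumption}

\begin{definition}\label{def:stab}
An algorithm $A$ is $\epsilon_1$-on-average argument stable if
\[
\frac1n\sum_{i=1}^n\E_{S,S',A}\|A(S)-A(S^{(i)})\|\le\epsilon_1 .
\]
\end{definition}

\begin{remark}
\citet[Theorem~7]{chen2026} assume that all neighbors $S,\widetilde S$ satisfy
\begin{equation}\label{eq:old}
\sup_{\xi}\E_A\|\nabla f(A(S);\xi)-\nabla f(A(\widetilde S);\xi)\|^2\le\epsilon^2 .
\end{equation}
They bound the expected discrepancy by $4\epsilon+C_p\sigma_pn^{-(p-1)/p}$, where $C_p\le3$. In each application they verify \eqref{eq:old} through Assumption~\ref{ass:smooth}, by bounding $L\sup_{S,\widetilde S}(\E_A\|A(S)-A(\widetilde S)\|^2)^{1/2}$. The best value of $L\epsilon_1$ never exceeds this quantity.
\end{remark}

\subsection{Generalization Error}

\begin{theorem}\label{thm:smooth}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:moment} hold, and let $A$ be $\epsilon_1$-on-average argument stable. Then
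\[
\E_{S,A}\|\nabla F(A(S))-\nabla F_S(A(S))\|\le C\Bigl(L\epsilon_1\ell_n^{3/2}+\sigma_pn^{-\frac{p-1}{p}}\Bigr).
\]
Moreover, for every $t>0$,
\[
\PP\bigl(\|\nabla F(A(S))-\nabla F_S(A(S))\|>t\bigr)\le C\Bigl(\frac{L\epsilon_1\sqrt{\ell_n}}{t}+\frac{\sigma_p^p}{n^{p-1}t^p}\Bigr).
\]
\end{theorem}

We prove a more general statement, which also covers the nonsmooth case. Call a measurable function $\rho:\R^d\times\R^d\to[0,\infty)$ a \emph{Hilbertian distance} if for any finitely many points $x_1,\dots,x_k$ there are vectors $w_1,\dots,w_k$ in a Euclidean space with $\rho(x_i,x_j)=\|w_i-w_j\|$ for all $i,j$.

\begin{theorem}\label{thm:general}
Let $g:\R^d\times\Xi\to\R^d$ be measurable with mean $\bar g(x)=\E_\xi g(x;\xi)$, and let $\rho$ be a Hilbertian distance. Let $p\in(1,2]$ and $\sigma>0$. Suppose that, for all $x,y,\xi$,
\[
\|g(x;\xi)-g(y;\xi)\|\le\Lambda(\xi)\rho(x,y)\qquad\text{and}\qquad \E_\xi\|g(x;\xi)-\bar g(x)\|^p\le\sigma^p,
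\]
where $\Lambda\ge0$ and $\bar\Lambda=\E\Lambda(\xi)\in(0,\infty)$. Define
\[
\mathcal E=\Bigl\|\frac1n\sum_{i=1}^ng(A(S);\xi_i)-\bar g(A(S))\Bigr\|,\qquad
\epsilon_\rho=\frac1n\sum_{i=1}^n\E\bigl[(\Lambda(\xi_i)+\bar\Lambda)\,\rho(A(S),A(S^{(i)}))\bigr].
\]
Then, for every $t>0$ and every $m\in[n]$,
\begin{equation}\label{eq:general}
\PP(\mathcal E>t)\le C\Bigl(\frac{\epsilon_\rho\sqrt{\ell_n}}{t}+\frac{\sigma^p}{n^{p-1}t^p}\Bigr)
\qquad\text{and}\qquad
\E\,\mathcal E\le C\Bigl(\epsilon_\rho\ell_m^{3/2}+\sigma m^{-\frac{p-1}p}\Bigr).
\end{equation}
\end{theorem}

Theorem~\ref{thm:smooth} is the case $g=\nabla f$, $\rho(x,y)=\|x-y\|$, $\Lambda\equiv L$ and $m=n$.

The proof rests on an inequality on the discrete cube. Let $s$ be uniform on $\{\pm1\}^n$, and let $s^j$ be $s$ with its $j$th sign reversed. Given weights $\lambda_1,\dots,\lambda_n>0$ and a map $a:\{\pm1\}^n\to\R^D$, put
\[
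V(a)=\sum_{j=1}^n\lambda_j\,\E\|a(s)-a(s^j)\|.
\]

\begin{proposition}\label{prop:cube}
For $i\in[n]$, let $\Psi_i$ be a $\lambda_i$-Lipschitz map from the range of $a$ to $\R^d$. Set
\[
W=\sum_{i=1}^ns_i\Psi_i(a(s))\qquad\text{and}\qquad Q=\Bigl(\sum_{i=1}^n\|\Psi_i(a(s))\|^2\Bigr)^{1/2}.
\]
Then, for every $t>0$,
\[
\PP(\|W\|>t)\le\frac{C\sqrt{\ell_n}\,V(a)}{t}+5\,\E\min\{1,Q^2/t^2\}.
\]
\end{proposition}

We prove the proposition in Section~\ref{sec:cube}.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We may assume that $\epsilon_\rho<\infty$. Write $X=A(S)$, $X_i=A(S^{(i)})$, $\zeta=g-\bar g$ and $\tau=\sigma n^{1/p}$.

\medskip\noindent\textbf{Step 1: Introduce a ghost sample.}
Define
\[
Z_i=g(X;\xi_i)-g(X;\xi_i'),\qquad W=\sum_iZ_i,\qquad Q=\Bigl(\sum_i\|Z_i\|^2\Bigr)^{1/2},\qquad W'=\sum_i\zeta(X;\xi_i').
\]
Then $n\mathcal E=\|W+W'\|$. Given $X$, the summands of $W'$ are independent and centered. Symmetrization, Jensen's inequality and $p\le2$ give
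\begin{equation}\label{eq:ghost}
\E\|W'\|^p\le2^p\,\E\Bigl(\sum_i\|\zeta(X;\xi_i')\|^2\Bigr)^{p/2}\le2^p\sum_i\E\|\zeta(X;\xi_i')\|^p\le(2\tau)^p .
\end{equation}

\medskip\noindent\textbf{Step 2: Reduce to the cube.}
We use the standard two-copy representation; compare \citet{nguyen2026a}. Draw $2n$ independent samples $\xi_i^+,\xi_i^-$ and independent uniform signs $s$. Set $\xi_i=\xi_i^{s_i}$ and $\xi_i'=\xi_i^{-s_i}$, which gives $(S,S')$ the correct law. Condition on the $2n$ samples and on the seed. Then $X=X(s)$ is a function of $s$, and $X_i=X(s^i)$.

Choose vectors $a(s)$ with $\|a(s)-a(s')\|=\rho(X(s),X(s'))$ for all $s,s'$, and put
\[
\Psi_i(a(s))=g(X(s);\xi_i^+)-g(X(s);\xi_i^-),\qquad\lambda_i=\Lambda(\xi_i^+)+\Lambda(\xi_i^-)+2\bar\Lambda .
\]
By the Lipschitz hypothesis, $\Psi_i$ is well defined and $\lambda_i$-Lipschitz. Also $Z_i=s_i\Psi_i(a(s))$, so Proposition~\ref{prop:cube} applies. Neither side of its conclusion depends on the choice of $a$, and we may average over the conditioning. Exchanging $\xi_i$ with $\xi_i'$ leaves $\rho(X,X_i)$ unchanged, so $\E V(a)=2n\epsilon_\rho$. Hence
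\begin{equation}\label{eq:Wtail}
\PP(\|W\|>t)\le\frac{C\sqrt{\ell_n}\,n\epsilon_\rho}{t}+5\,\E\min\{1,Q^2/t^2\}.
\end{equation}

\medskip\noindent\textbf{Step 3: Bound the term $Q$.}
We have $\|Z_i\|\le Y_i+R_i$, where
\[
Y_i=\|\zeta(X_i;\xi_i)\|+\|\zeta(X;\xi_i')\|,\qquad R_i=(\Lambda(\xi_i)+\bar\Lambda)\rho(X,X_i).
\]
Since $X_i$ is independent of $\xi_i$ and $X$ is independent of $\xi_i'$, we get $\E Y_i^p\le(2\sigma)^p$. With $Y=(\sum_iY_i^p)^{1/p}$ and $R=\sum_iR_i$, it follows that
\begin{equation}\label{eq:YR}
Q\le Y+R,\qquad\|W\|\le n^{1-1/p}Y+R,\qquad\E Y^p\le(2\tau)^p,\qquad\E R=n\epsilon_\rho .
\end{equation}
In particular, $\min\{1,Q^2/t^2\}\le2Y^p/t^p+2R/t$. Together with \eqref{eq:ghost} and \eqref{eq:Wtail}, this gives
\[
\PP(n\mathcal E>2t)\le C\bigl(\sqrt{\ell_n}\,n\epsilon_\rho/t+\tau^p/t^p\bigr).
\]
Replacing $t$ by $nt/2$ proves the first claim.

\medskip\noindent\textbf{Step 4: Integrate the tail.}
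We have
\[
\E\|W\|\le\tau+\int_\tau^{n\tau}\PP(\|W\|>t)\,dt+\E(\|W\|-n\tau)_+ .
\]
Since $\int_0^\infty\min\{1,Q^2/t^2\}\,dt=2Q$, the integral is at most $C\ell_n^{3/2}n\epsilon_\rho+10(2\tau+n\epsilon_\rho)$. By \eqref{eq:YR} and the inequality $(x-b)_+\le x^pb^{1-p}$ for $x\ge0$ and $b>0$, the last term is at most
\[
n\epsilon_\rho+n^{p-1}(2\tau)^p(n\tau)^{1-p}\le n\epsilon_\rho+4\tau .
\]
Adding $\E\|W'\|\le2\tau$ and dividing by $n$ proves the second claim for $m=n$.

For general $m$, apply this case to each subset $I\subseteq[n]$ of size $m$, regarding the samples outside $I$ as part of the seed. The vector $\frac1n\sum_i\zeta(X;\xi_i)$ is the average over $I$ of the vectors $\frac1m\sum_{i\in I}\zeta(X;\xi_i)$, and $\epsilon_\rho$ is the average of the corresponding stability parameters. The triangle inequality completes the proof.
\end{proof}

\begin{remark}
Taking $m=\min\{n,\lceil(\sigma_p/(L\epsilon_1))^{p/(p-1)}\rceil\}$ replaces $\ell_n$ in the expectation bound of Theorem~\ref{thm:smooth} by $\frac{p}{p-1}\log(e+\sigma_p/(L\epsilon_1))$, which does not involve $n$. The bound of \citet{chen2026} has no logarithm and does not itself use smoothness. It remains preferable when $\epsilon$ is at most of order $L\epsilon_1$, and one may always take the smaller of the two bounds.
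\end{remark}

\subsection{The Inequality on the Cube}\label{sec:cube}

Let $\TT=\R/2\mathbb Z$, represented by $(-1,1]$, and let $u$ be uniform on $\TT^n$. Then $s(u)=(\operatorname{sign}u_i)_{i\in[n]}$ is uniform on the cube. For a Lipschitz map $h$ from $\TT^n$ to a Euclidean space, write
\[
|\nabla h|_\lambda=\sum_{j=1}^n\lambda_j\|\partial_jh\| .
\]
For $\theta\ge0$, let $\clip_\theta$ be the Euclidean projection onto the centered ball of radius $\theta$, and let $\soft_\theta(z)=z-\clip_\theta(z)$. Both maps are $1$-Lipschitz in $z$ and in $\theta$, and $\|\soft_\theta(z)\|=(\|z\|-\theta)_+$.

The next lemma turns a first moment into a second moment by modifying the map on a small set.

\begin{lemma}\label{lem:vector}
For every $a:\{\pm1\}^n\to\R^D$ and $K>0$, there is a Lipschitz map $\tilde a:\TT^n\to\R^D$ with
\[
\PP\bigl(\tilde a(u)\ne a(s(u))\bigr)\le\frac{CV(a)}K\qquad\text{and}\qquad\E|\nabla\tilde a|_\lambda^2\le C\ell_nKV(a).
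\]
\end{lemma}

The constants must not depend on $D$, so we cannot treat the coordinates of $a$ separately and take a union bound. Instead we modify all projections of $a$ onto sign vectors, and recover $a$ from the large majority that remain correct. The scalar step is proved in Appendix~\ref{app:scalar}.

\begin{lemma}\label{lem:scalar}
For every $\varphi:\{\pm1\}^n\to\R$ and $K>0$, there is a Lipschitz function $h:\TT^n\to\R$ with
\[
|\nabla h|_\lambda\le K\ \text{ a.e.},\qquad\E|\nabla h|_\lambda\le V(\varphi),\qquad\PP\bigl(h(u)\ne\varphi(s(u))\bigr)\le V(\varphi)/K .
\]
\end{lemma}

\begin{lemma}\label{lem:decoder}
Let $\omega$ be uniform on $\Omega=\{\pm1\}^D$, and let $c_0=2^{-14}$. There is a map $\Dec:\R^\Omega\to\R^D$ with the following properties.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $\PP_\omega(y_\omega\ne\langle\omega,w\rangle)\le c_0$, then $\Dec(y)=w$.
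\item For all $y,y'\in\R^\Omega$,
\[
\|\Dec(y)-\Dec(y')\|\le2\max_{\|v\|\le1}\E_\omega\bigl[(|\langle\omega,v\rangle|+c_0^{-1})\,|y_\omega-y'_\omega|\bigr].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $z\in\R^\Omega$, let $z^*(r)=\inf\{b\ge0:\PP_\omega(|z_\omega|>b)\le r\}$ be the nonincreasing rearrangement of $|z|$. Put $\vartheta(z)=c_0^{-1}\int_{c_0}^{2c_0}z^*(r)\,dr$. Then $\PP_\omega(|z_\omega|>\vartheta(z))\le2c_0$, and $\vartheta(z)=0$ whenever $\PP_\omega(z_\omega\ne0)\le c_0$. Rearrangement does not increase $L^q$ distances, so
\begin{equation}\label{eq:scale}
|\vartheta(z)-\vartheta(z')|\le c_0^{-1/q}\|z-z'\|_{L^q(\Omega)},\qquad q\in\{1,2\}.
\end{equation}
Given $y$ and $w$, let $z_\omega=y_\omega-\langle\omega,w\rangle$ be the residual, and define
\begin{equation}\label{eq:Gamma}
\Gamma_y(w)=w+\E_\omega[\omega\,\clip_{\vartheta(z)}(z_\omega)]=\E_\omega[\omega y_\omega]-\E_\omega[\omega\,\soft_{\vartheta(z)}(z_\omega)].
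\end{equation}
The two expressions agree because $\E\,\omega\omega^\top=I$.

We claim that $\Gamma_y$ is a contraction. Let $z'$ be the residual of $w'$, so that $\|z-z'\|_{L^2}=\|w-w'\|$. The function $e=\soft_{\vartheta(z)}(z)-\soft_{\vartheta(z')}(z')$, defined entrywise, vanishes outside a set of probability at most $4c_0$. By \eqref{eq:scale},
\[
\|e\|_{L^2}\le\|z-z'\|_{L^2}+\sqrt{4c_0}\,|\vartheta(z)-\vartheta(z')|\le3\|w-w'\|.
\]
A unit vector $v$ satisfies $\E\langle\omega,v\rangle^4\le3$. H\"older's inequality therefore gives
\[
|\E_\omega[\langle\omega,v\rangle e_\omega]|\le3^{1/4}(4c_0)^{1/4}\|e\|_{L^2}\le3(12c_0)^{1/4}\|w-w'\|\le\tfrac12\|w-w'\|.
\]
By the second expression in \eqref{eq:Gamma}, $\Gamma_y$ is $\frac12$-Lipschitz. Let $\Dec(y)$ be its unique fixed point.

Under the hypothesis of (i), we have $\vartheta(z)=0$ and hence $\Gamma_y(w)=w$. For (ii), let $w'=\Dec(y')$. Contractivity gives $\|\Dec(y)-w'\|\le2\|\Gamma_y(w')-\Gamma_{y'}(w')\|$. By \eqref{eq:scale} with $q=1$, the clipped residuals of $y$ and $y'$ at $w'$ differ at $\omega$ by at most $|y_\omega-y'_\omega|+c_0^{-1}\|y-y'\|_{L^1}$. Insert this into the first expression in \eqref{eq:Gamma}, pair with a unit vector $v$, and use $\E|\langle\omega,v\rangle|\le1$.
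\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vector}]
For each $\omega\in\Omega$, let $h_\omega$ be given by Lemma~\ref{lem:scalar} for $\varphi_\omega=\langle\omega,a\rangle$. Note that $\E_\omega V(\varphi_\omega)\le V(a)$. Define
\[
\tilde a(u)=\Dec\bigl((h_\omega(u))_{\omega\in\Omega}\bigr).
\]
If $\tilde a(u)\ne a(s(u))$, then Lemma~\ref{lem:decoder}(i) shows that $h_\omega(u)\ne\varphi_\omega(s(u))$ for more than a fraction $c_0$ of all $\omega$. By Markov's inequality, this has probability at most $V(a)/(c_0K)$.

The right side of Lemma~\ref{lem:decoder}(ii) is a norm of $y-y'$ on a finite-dimensional space, so $\tilde a$ is Lipschitz. Fix a point $u$ where $\tilde a$ and all the $h_\omega$ are differentiable. Passing to the limit in difference quotients, we find vectors $v_1,\dots,v_n$ in the unit ball with
\[
\|\partial_j\tilde a(u)\|\le2\,\E_\omega\bigl[(|\langle\omega,v_j\rangle|+c_0^{-1})|\partial_jh_\omega(u)|\bigr].
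\]
Let $M_\omega=\max_j|\langle\omega,v_j\rangle|$. Hoeffding's inequality gives $\PP(M_\omega^2>x)\le2ne^{-x/2}$, and so $\E M_\omega^2\le2\log(2n)+2$. Multiply by $\lambda_j$, sum over $j$, and apply the Cauchy--Schwarz inequality:
\[
|\nabla\tilde a(u)|_\lambda^2\le4\,\E_\omega(M_\omega+c_0^{-1})^2\cdot\E_\omega|\nabla h_\omega(u)|_\lambda^2\le C\ell_nK\,\E_\omega|\nabla h_\omega(u)|_\lambda .
\]
Integrating over $u$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cube}]
Fix $t>0$. By Kirszbraun's theorem, extend each $\Psi_i$ to a $\lambda_i$-Lipschitz map on $\R^D$.

\medskip\noindent\textbf{Step 1: Truncate the maps $\Psi_i$ jointly.}
For $w\in\R^D$, let
\[
\theta(w)=\min\Bigl\{\theta\ge0:\sum_i(\|\Psi_i(w)\|-\lambda_i\theta)_+^2\le t^2\Bigr\},\qquad
\widehat\Psi_i(w)=\soft_{\lambda_i\theta(w)}(\Psi_i(w)).
\]
The value $\theta(w)+\|w-w'\|$ is admissible at $w'$, so $\theta$ is $1$-Lipschitz. Hence $\widehat\Psi_i$ is $2\lambda_i$-Lipschitz. Also
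\begin{equation}\label{eq:hat}
\sum_i\|\widehat\Psi_i(w)\|^2\le\min\Bigl\{t^2,\sum_i\|\Psi_i(w)\|^2\Bigr\},
\end{equation}
and $\widehat\Psi_i(w)=\Psi_i(w)$ for all $i$ whenever $\sum_i\|\Psi_i(w)\|^2\le t^2$.

\medskip\noindent\textbf{Step 2: Compare the sum with a divergence.}
Take $\tilde a$ from Lemma~\ref{lem:vector} with $K=t/\sqrt{\ell_n}$. Define Lipschitz maps on $\TT^n$ by
\[
H_i(u)=\widehat\Psi_i(\tilde a(u)),\qquad U_i(u)=(|u_i|-\tfrac12)H_i(u).
\]
The periodic function $|u_i|-\frac12$ is bounded by $\frac12$ in absolute value and has derivative $s_i$. Thus, almost everywhere,
\begin{equation}\label{eq:deriv}
\|\partial_iU_i-s_iH_i\|\le\lambda_i\|\partial_i\tilde a\|,\qquad\|\partial_jU_i\|\le\lambda_i\|\partial_j\tilde a\|\quad(j\ne i).
\end{equation}
Parseval's identity gives $\E\langle\partial_iU_i,\partial_jU_j\rangle=\E\langle\partial_jU_i,\partial_iU_j\rangle$. This classical identity plays the role of the cross-term calculation of \citet{lei2023}. With \eqref{eq:deriv}, it yields
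\begin{align*}
\E\Bigl\|\sum_i\partial_iU_i\Bigr\|^2
&\le\sum_i\E\bigl[2\|H_i\|^2+2\lambda_i^2\|\partial_i\tilde a\|^2\bigr]+\sum_{i\ne j}\E\bigl[\lambda_i\lambda_j\|\partial_i\tilde a\|\|\partial_j\tilde a\|\bigr]\\
&\le2\,\E\sum_i\|H_i\|^2+2\,\E|\nabla\tilde a|_\lambda^2 .
\end{align*}
By \eqref{eq:deriv} again, $\widetilde W=\sum_is_iH_i$ differs from $\sum_i\partial_iU_i$ by at most $|\nabla\tilde a|_\lambda$. Therefore
\begin{equation}\label{eq:second}
\E\|\widetilde W\|^2\le4\,\E\sum_i\|H_i\|^2+6\,\E|\nabla\tilde a|_\lambda^2 .
\end{equation}

\medskip\noindent\textbf{Step 3: Return to the original sum.}
Let $\mathcal B=\{\tilde a(u)\ne a(s(u))\}$. Outside $\mathcal B\cup\{Q>t\}$ we have $W=\widetilde W$. By \eqref{eq:hat},
\[
\E\sum_i\|H_i\|^2\le\E\min\{t^2,Q^2\}+t^2\PP(\mathcal B).
\]
Chebyshev's inequality and \eqref{eq:second} now give
\[
\PP(\|W\|>t)\le5\,\E\min\{1,Q^2/t^2\}+5\,\PP(\mathcal B)+\frac{6\,\E|\nabla\tilde a|_\lambda^2}{t^2}.
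\]
By Lemma~\ref{lem:vector} and the choice of $K$, each of the last two terms is at most $C\sqrt{\ell_n}\,V(a)/t$.
\end{proof}

\subsection{Applications to Stochastic Gradient Methods}

In all methods below, the indices are drawn independently and uniformly from $[n]$, and $x_0=0$.

\subsubsection{Multi-Pass SGD}

Consider the iteration $x_{t+1}=x_t-\eta_t\nabla f(x_t;\xi_{i_t})$ with output $x_T$. Condition \eqref{eq:old} fails for every finite $\epsilon$ already when $f(x;\xi)=\frac L2\|x-\xi\|^2$ and $\xi$ is unbounded. If $\xi$ has infinite variance, averaging over the data does not repair it. The first moment, however, follows the recursion of \citet{hardt2016}.

\begin{corollary}\label{cor:sgd}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:moment} hold, and put $L'=(1+2/n)L$. For any $T$ and any deterministic stepsizes $\eta_t>0$,
\[
\E\|\nabla F(x_T)-\nabla F_S(x_T)\|\le C\sigma_p\biggl(\frac{\ell_n^{3/2}}n\exp\Bigl(L'\sum_{t<T}\eta_t\Bigr)+n^{-\frac{p-1}p}\biggr).
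\]
\end{corollary}

\begin{proof}
Fix $i$. Let $x_t'$ be the iterates on $S^{(i)}$, and let $d_t=\E\|x_t-x_t'\|$. If $i_t\ne i$, the two stochastic gradients differ by at most $L\|x_t-x_t'\|$. If $i_t=i$, they differ by at most
\[
3L\|x_t-x_t'\|+\|\nabla f(x_t';\xi_i)-\nabla F(x_t')\|+\|\nabla f(x_t;\xi_i')-\nabla F(x_t)\|.
\]
The last two terms each have mean at most $\sigma_p$, because $x_t'$ is independent of $\xi_i$ and $x_t$ is independent of $\xi_i'$. Hence $d_{t+1}\le(1+\eta_tL')d_t+2\eta_t\sigma_p/n$. So $d_t+2\sigma_p/(nL')$ grows by a factor of at most $1+\eta_tL'$ in step $t$. Since $d_0=0$, we get $Ld_T\le(2\sigma_p/n)\exp(L'\sum_{t<T}\eta_t)$, and Theorem~\ref{thm:smooth} applies.
\end{proof}

With $\eta_t=c/(L'(t+1))$, the exponential is at most $(eT)^c$. The discrepancy then stays at the i.i.d.\ level $\widetilde O(n^{-(p-1)/p})$ up to $T=n^{1/(cp)}$. For $c<1/p$, this is a polynomial number of passes over the data.

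\subsubsection{Clipped and Normalized SGD}

\citet{chen2026} study four methods of the form $x_{t+1}=x_t-\eta v_t$. Each returns a uniformly chosen point among $x_0,\dots,x_{T-1}$. Clipped SGD uses $v_t=\clip_\gamma(\nabla f(x_t;\xi_{i_t}))$. NSGD-B normalizes the mean of $B$ stochastic gradients. NSGD-M normalizes $m_t=\beta m_{t-1}+(1-\beta)\nabla f(x_t;\xi_{i_t})$, where $m_{-1}=0$. NSGD-CM does the same with gradients clipped at $\gamma$.

As in their work, assume in addition that $\Delta=\E[F_S(x_0)-\inf F_S]<\infty$ and that $\E_{i_t}\|\nabla f(x_t;\xi_{i_t})\|^p\le G^p$ for all $t$. The proofs of their Theorems 11, 15, 36 and 39 bound $\E\|\nabla F_S(A(S))\|$ by
\begin{align*}
&\sqrt{\tfrac{2\Delta}{\eta T}}+G^p\gamma^{1-p}+\sqrt{L\eta G^p\gamma^{2-p}}&&\text{for clipped SGD},\\
&\tfrac{\Delta}{\eta T}+\tfrac{L\eta}2+8GB^{-\frac{p-1}p}&&\text{for NSGD-B},\\
&\tfrac{\Delta}{\eta T}+\tfrac{L\eta}2+8G(1-\beta)^{\frac{p-1}p}+\tfrac{4G}{(1-\beta)T}+\tfrac{2L\eta\beta}{1-\beta}&&\text{for NSGD-M}.
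\end{align*}
For NSGD-CM, one adds $2G^p\gamma^{1-p}$ to the last line.

\begin{corollary}\label{cor:rates}
Under these assumptions, suitable parameters give
\[
\E\|\nabla F(A(S))\|=\widetilde O\bigl(n^{-\frac{p-1}{6p-4}}\bigr)\ \text{ for clipped SGD},\qquad
\E\|\nabla F(A(S))\|=\widetilde O\bigl(n^{-\frac{p-1}{5p-4}}\bigr)\ \text{ for the other three.}
\]
\end{corollary}

\begin{proof}
Set $B=1$ for the methods without batches. The runs on $S$ and $S^{(i)}$ coincide unless index $i$ is drawn, which has probability at most $BT/n$. A step has length at most $\gamma\eta$ for clipped SGD and at most $\eta$ otherwise. So we may take $\epsilon_1=2\gamma\eta T^2/n$ and $\epsilon_1=2\eta BT^2/n$, respectively. Choose parameters of the following orders:
\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lllll@{}}
\toprule
Method&$\nu$&$T$&$\eta$&Other parameters\\
\midrule
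Clipped SGD&$n^{1/(6p-4)}$&$\nu^{3p-2}$&$\nu^{-p}$&$\gamma\asymp\nu$\\
NSGD-B&$n^{1/(5p-4)}$&$\nu^{2p-2}$&$\nu^{1-p}$&$B\asymp\nu^p$\\
NSGD-M, NSGD-CM&$n^{1/(5p-4)}$&$\nu^{3p-2}$&$\nu^{1-2p}$&$1-\beta\asymp\nu^{-p}$, $\gamma\asymp\nu$\\
\bottomrule
\end{tabular}
\end{center}
In each row, the optimization error, $\epsilon_1$ and $n^{-(p-1)/p}$ are all $O(\nu^{1-p})$. Apply Theorem~\ref{thm:smooth} and the triangle inequality.
\end{proof}

\begin{remark}\label{rem:rates}
The corresponding exponents in \citet{chen2026} are $\frac{p-1}{9p-6}$ and $\frac{p-1}{7p-6}$. Corollary~\ref{cor:rates} compares the two stability frameworks on the same methods. It is not a claim about minimax sample complexity, since a single pass over fresh samples attains the exponent $\frac{p-1}{3p-2}$ \citep{zhang2020,hubler2025}. These schedules read only a small part of the dataset, so one could also analyze them by conditioning on the indices drawn. That shortcut is unavailable in the multi-pass setting of Corollary~\ref{cor:sgd}.
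\end{remark}

\section{Generalization Bounds in the Nonsmooth Case}\label{sec:nonsmooth}

We now apply Theorem~\ref{thm:general} to smoothed gradients, with a bounded distance in place of the Euclidean one.

\subsection{Problem Setting}

\begin{assumption}\label{ass:lip}
Each $f(\cdot;\xi)$ is $L(\xi)$-Lipschitz, and $\E L(\xi)^p\le L^p$ for some $p\in(1,2]$ and $L>0$.
\end{assumption}

For a Lipschitz function $h$, let $h_\delta(x)$ be its average over the ball of radius $\delta$ around $x$. The Goldstein subdifferential $\partial_\delta h(x)$ is the convex hull of the Clarke subdifferentials of $h$ on that ball. If $h$ is $L_h$-Lipschitz, then $\nabla h_\delta(x)\in\partial_\delta h(x)$, and $\nabla h_\delta$ is bounded by $L_h$ and is $(C\sqrt d\,L_h/\delta)$-Lipschitz \citep[Proposition~2.3 and Theorem~3.1]{lin2022}. Thus a small value of $\|\nabla F_\delta\|$ certifies population Goldstein stationarity, and
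\begin{equation}\label{eq:rhodelta}
\|\nabla f_\delta(x;\xi)-\nabla f_\delta(y;\xi)\|\le CL(\xi)\rho_\delta(x,y),\qquad\text{where}\quad\rho_\delta(x,y)=\min\Bigl\{1,\frac{\sqrt d\,\|x-y\|}\delta\Bigr\}.
\end{equation}
We use an averaged and a worst-case first moment of this distance:
\begin{equation}\label{eq:etr}
\epsilon_{1,\delta}=\frac1n\sum_{i=1}^n\E\bigl[(L(\xi_i)+L)\rho_\delta(A(S),A(S^{(i)}))\bigr],\qquad
\etr=\sup_{\text{neighbors }S,\widetilde S}\E_A\,\rho_\delta(A(S),A(\widetilde S)).
\end{equation}
Clearly $\epsilon_{1,\delta}\le2L\etr$. Moreover, $\etr\le\sup_{S,\widetilde S}\PP_A(A(S)\ne A(\widetilde S))$, and this last quantity involves neither $d$ nor $\delta$.

\subsection{Generalization Error}

\begin{theorem}\label{thm:nonsmooth}
Under Assumption~\ref{ass:lip}, every algorithm $A$ and every $\delta>0$ satisfy
\[
\E_{S,A}\|\nabla F_\delta(A(S))-\nabla(F_S)_\delta(A(S))\|\le C\Bigl(\epsilon_{1,\delta}\,\ell_n^{3/2}+Ln^{-\frac{p-1}p}\Bigr).
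\]
\end{theorem}

\begin{proof}
Let $\rho(x,y)=(1-\exp(-d\|x-y\|^2/\delta^2))^{1/2}$. This is a Hilbertian distance, because the Gaussian kernel is positive definite. It satisfies $\sqrt{1-1/e}\,\rho_\delta\le\rho\le\rho_\delta$. By \eqref{eq:rhodelta}, Theorem~\ref{thm:general} applies to $g=\nabla f_\delta$ with $\Lambda(\xi)=C(L(\xi)+L)$ and $\sigma=2L$. For these choices, $\bar g=\nabla F_\delta$ and $\epsilon_\rho\le C\epsilon_{1,\delta}$.
\end{proof}

\begin{remark}
\citet[Theorem~27]{chen2026} have a stability term of order $\epsilon_\delta+L^{2-p}\epsilon_\delta^{p-1}$. Their hypotheses, with $\xi$ a fresh sample, are
\begin{equation}\label{eq:olddelta}
\begin{aligned}
\frac1n\sum_i\E\|\nabla f_\delta(A(S);\xi)-\nabla f_\delta(A(S^{(i)});\xi)\|^p&\le\epsilon_\delta^p,\\
\frac1n\sum_i\E\|\nabla f_\delta(A(S);\xi_i)-\nabla f_\delta(A(S^{(i)});\xi_i)\|&\le\epsilon_\delta .
\end{aligned}
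\end{equation}
By \eqref{eq:rhodelta}, one may take $\epsilon_\delta=CL\etr^{1/p}$, which gives the term $L\etr^{(p-1)/p}$. Theorem~\ref{thm:nonsmooth} gives $L\etr\ell_n^{3/2}$.
\end{remark}

\subsection{Application to Online-to-Nonconvex Conversion}

Consider Algorithm~3 of \citet{chen2026} with $J$ epochs of length $T$, smoothing and localization radii both equal to $\delta/2$, and stepsize $\delta/(2LT^{1+1/p})$. It draws $JT$ uniform indices and produces query points $z_1,\dots,z_{JT}$. Let $\Delta<\infty$ be the expected empirical suboptimality of its initial point. The proof of their Theorem~32 shows that
\begin{equation}\label{eq:o2nc}
\E\operatorname{dist}(0,\partial_\delta F(A(S)))\le\frac{2\Delta/\delta+L}J+\frac{7L}{T^{\frac{p-1}p}}+\max_{k\le JT}\E\|\nabla F_{\delta/2}(z_k)-\nabla(F_S)_{\delta/2}(z_k)\|.
\end{equation}

\begin{corollary}
Under Assumption~\ref{ass:lip}, the choices $J\asymp n^{\frac{p-1}{3p-2}}$ and $T\asymp n^{\frac p{3p-2}}$ give
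\[
\E\operatorname{dist}(0,\partial_\delta F(A(S)))=\widetilde O\Bigl(\bigl(L+\Delta/\delta\bigr)n^{-\frac{p-1}{3p-2}}\Bigr).
\]
\end{corollary}

\begin{proof}
Replacing a sample changes $z_k$ only if its index is drawn. So the algorithm that outputs $z_k$ has $\etr\le JT/n\asymp n^{-(p-1)/(3p-2)}$. Insert Theorem~\ref{thm:nonsmooth} into \eqref{eq:o2nc}.
\end{proof}

The earlier exponent is $\frac{p-1}{3p-1}$. The qualifications of Remark~\ref{rem:rates} apply here as well.

\section{Lower Bounds}\label{sec:lower}

The constructions in this section use samples $\xi=(t,y)$ that are uniform on $[N]\times\{\pm1\}$, where $N\ge n^2$. We call $t$ the tag. The $n$ observed tags are distinct with probability at least $1/2$. Each loss on this space is odd in $y$, so $F=0$.

\subsection{Optimality of the Main Theorem}

\begin{proposition}\label{prop:tight}
Let $n\ge1$, $p\in(1,2]$, $L=1$ and $0<\epsilon_1\le\sigma_p$. Some problem and algorithm satisfying the hypotheses of Theorem~\ref{thm:smooth} have expected discrepancy at least $\frac1{12}(\epsilon_1+\sigma_pn^{-(p-1)/p})$.
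\end{proposition}

\begin{proof}
For $x=(x_0,\dots,x_N)$, let $f(x;(t,y))=y\sigma_p^2\sin(x_0/\sigma_p)\sin(x_t/\sigma_p)$. This loss is $1$-smooth, and its gradient has norm at most $\sigma_p$. Let $A$ output $x_0=0$ and $x_t=\frac{\epsilon_1}2\operatorname{sign}(\sum_{i:t_i=t}y_i)$, where $\operatorname{sign}0=0$. Its outputs on neighbors are within distance $\epsilon_1$. When the tags are distinct, $\partial_0F_S(A(S))=\sigma_p\sin(\epsilon_1/(2\sigma_p))\ge\epsilon_1/3$. So the expected discrepancy is at least $\epsilon_1/6$.

For a second example, take $f(x;\xi)=\xi x$ on $\R$ and a constant algorithm. Let $\xi$ equal each of $\pm\sigma_pn^{1/p}$ with probability $1/(2n)$, and zero otherwise. Exactly one sample is nonzero with probability at least $1/e$. So the expected discrepancy is at least $\sigma_pn^{-(p-1)/p}/e$. One of the two examples gives the claim.
\end{proof}

\subsection{Other Notions of Stability}

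One might hope simply to lower the exponent $2$ in \eqref{eq:old}, or to make the nonsmooth bound linear in $\epsilon_\delta$. Neither is possible.

\begin{proposition}\label{prop:parity}
Let $n\ge1$, and let $\theta\in(0,1)$ be rational.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Let $q\in[1,2)$ and $\epsilon=4\theta^{2/q}$. There are a $1$-smooth, $1$-Lipschitz loss and an algorithm that satisfy \eqref{eq:old} with both exponents $2$ replaced by $q$, and whose expected discrepancy is at least $\frac12(\epsilon/4)^{q/2}$.
\item Let $p\in(1,2]$, $\delta>0$ and $\epsilon_\delta=4\theta^{1/p}$. There are a loss satisfying Assumption~\ref{ass:lip} with $L=1$ and an algorithm satisfying \eqref{eq:olddelta} whose expected discrepancy of smoothed gradients is at least $\frac12(\epsilon_\delta/4)^{p-1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Given $H\subseteq[N]$ and $\tau>0$, define $h(S)\in\R^N$ by
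\[
h_t(S)=\tau\,\mathbf 1\{t\in H\}\prod_{i:\,t_i\in H\setminus\{t\}}y_i .
\]
Only finitely many vectors $h$ can occur. Assign them points $x_h\in\R$ that are more than $4\delta+2\tau$ apart, taking $\delta=1$ in (i). Let $\psi_t$ equal $h_t$ on $[x_h-2\delta,x_h+2\delta]$, interpolate linearly between these intervals, and extend by constants. Then $\psi_t$ is $1$-Lipschitz and $|\psi_t|\le\max_h|h_t|$. Put $f(x;(t,y))=y\int_0^x\psi_t$ and $A(S)=x_{h(S)}$. Both $\nabla f$ and $\nabla f_\delta$ equal $y\,h_t(S)$ at $A(S)$.

If the tags are distinct, then $y_ih_{t_i}(S)=\tau\prod_{k:t_k\in H}y_k$ for every $i$ with $t_i\in H$. The discrepancy is then $\tau\,|\{i:t_i\in H\}|/n$. On the other hand, replacing $(t_j,y_j)$ by $(t_j',y_j')$ changes $h_t$ only if $t\in H$ and one of $t_j,t_j'$ lies in $H\setminus\{t\}$. The change is at most $2\tau$.

For (i), let $\tau=1$, and let the seed place each tag in $H$ independently with probability $\theta$. For any fixed neighbors and any $t$, a change has probability at most $2\theta^2$, and $2^{q+1}\theta^2\le\epsilon^q$. The expected discrepancy is at least $\theta/2$.

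For (ii), choose $N$ with $\theta N$ an integer, fix $H$ of size $\theta N$, and let $\tau=\theta^{-1/p}$. Then $L(\xi)=\tau\mathbf 1\{t\in H\}$ has $p$th moment $1$. The left sides of \eqref{eq:olddelta} are at most $2(2\tau)^p\theta^2\le\epsilon_\delta^p$ and $2\tau\theta^2\le\epsilon_\delta$, respectively. The expected discrepancy is at least $\tau\theta/2=\frac12\theta^{(p-1)/p}$.
\end{proof}

The proof of Theorem~\ref{thm:smooth} uses one seed for all datasets. Wasserstein stability instead allows a different coupling for each pair of neighbors. The next result, proved in Appendix~\ref{app:wass}, shows that this distinction matters when the dimension is unrestricted.

\begin{proposition}\label{prop:wass}
Let $n\ge1$, and let $m\ge3$ be odd. In some dimension there are an $8$-smooth, $2$-Lipschitz loss and an algorithm with the following properties. The output laws on any two neighbors are within Euclidean $1$-Wasserstein distance $\epsilon_W=2m^{-3/2}$. The expected gradient discrepancy is at least $1/(2m)=\frac12(\epsilon_W/2)^{2/3}$.
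\end{proposition}

Taking $p=2$, $n=m^4$ and $m\to\infty$ shows that Theorem~\ref{thm:smooth} is false with $\epsilon_W$ in place of $\epsilon_1$.

\section{Conclusion}\label{sec:conclusion}

For smooth losses with heavy-tailed noise, the mean distance between the outputs on neighboring samples controls the gradient discrepancy in every dimension. The dependence is linear up to a logarithmic factor, and no second moment of the noise or of the sensitivity is needed. A truncated distance gives the analogous result for Goldstein stationarity. Two questions remain open. We do not know whether the factor $\log^{3/2}n$ can be removed. We also do not know whether the Hilbertian distance can be replaced by $\sup_\xi\|\nabla f(x;\xi)-\nabla f(y;\xi)\|$, with the supremum inside the expectation.

\appendix

\section{Proof of Lemma~\ref{lem:scalar}}\label{app:scalar}

Let $\|v\|_{*}=\max_j|v_j|/\lambda_j$. The dual norm of a vector $z$ is $\sum_j\lambda_j|z_j|$. Let $\mathcal C$ be the set of periodic functions that are $K$-Lipschitz for $\|\cdot\|_*$. It is a closed convex subset of $L^2(\TT^n)$, and it is preserved by maxima, minima, translations and the addition of constants. Let $\Pi$ be the $L^2$ projection onto $\mathcal C$. Put $\psi=\varphi\circ s$ and $h=\Pi\psi$. Then $|\nabla h|_\lambda\le K$ almost everywhere.

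\medskip\noindent\textbf{Step 1: The projection does not increase variation.}
Let $\psi'\in L^2$, $h'=\Pi\psi'$ and $\chi=\clip_c(h-h')$, where $c>0$. The function $h-\chi$ is the pointwise median of $h-c$, $h'$ and $h+c$, so it lies in $\mathcal C$. Likewise $h'+\chi\in\mathcal C$. The variational inequalities of the two projections give $\E[(\psi-h)\chi]\ge0$ and $\E[(\psi'-h')\chi]\le0$. Hence
\[
\E[(h-h')\chi]\le\E[(\psi-\psi')\chi]\le c\,\E|\psi-\psi'|.
\]
Dividing by $c$ and letting $c\downarrow0$ gives $\E|h-h'|\le\E|\psi-\psi'|$.

Now take $\psi'=\psi(\cdot+re_j)$ with $0<r<1$, so that $h'=h(\cdot+re_j)$. This shift reverses $s_j$ with probability $r$, and $|\varphi(s)-\varphi(s^j)|$ does not depend on $u_j$. Therefore
\[
\E|h(u+re_j)-h(u)|\le r\,\E|\varphi(s)-\varphi(s^j)|.
\]
Divide by $r$, let $r\downarrow0$, and sum with the weights $\lambda_j$. This gives $\E|\nabla h|_\lambda\le V(\varphi)$.

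\medskip\noindent\textbf{Step 2: The constraint is active where $h\ne\psi$.}
Let $u$ lie in one of the $2^n$ open cells on which $s$ is constant, and let $h$ be differentiable at $u$. Almost every point has these properties. Suppose that $h(u)<\psi(u)$ and $|\nabla h(u)|_\lambda<K$.

For small $r>0$, the ball $\{v:\|v-u\|_*\le r\}$ lies in the cell, and $h>h(u)-Kr$ on its boundary. By compactness, there is $c\in(0,\psi(u)-h(u))$ such that $h>h(u)+c-Kr$ on the boundary. Inside the ball, replace $h(v)$ by
\[
\max\{h(v),\,h(u)+c-K\|v-u\|_*\}.
\]
The new function agrees with $h$ near the boundary, so it belongs to $\mathcal C$. Wherever it differs from $h$, it lies strictly between $h$ and $\psi$, and it does differ on a neighborhood of $u$. It is therefore closer to $\psi$ in $L^2$, which is a contradiction. The case $h(u)>\psi(u)$ is symmetric.

Thus $|\nabla h|_\lambda=K$ almost everywhere on $\{h\ne\psi\}$. By Step~1, $K\,\PP(h\ne\psi)\le\E|\nabla h|_\lambda\le V(\varphi)$.\qed

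\section{Proof of Proposition~\ref{prop:wass}}\label{app:wass}

Write $m=2M+1$, and use the sample space of Section~\ref{sec:lower}.

\medskip\noindent\textbf{Step 1: The set of outputs.}
We use a mod $2$ homology cover, a device from metric geometry \citep{arzhantseva2012}. Form the graph on $\{-m,\dots,m\}^N$ in which distinct vertices $v,v'$ are adjacent when $\|v-v'\|_\infty\le2$. Let $E$ be its edge set. For a vertex $v$, let $\mathcal Z_v$ be the family of sets $c\subseteq E$ whose vertices of odd degree form the set $\{0\}\triangle\{v\}$. These families are nonempty and disjoint. For $c\in\mathcal Z_v$, put $w_c=\mathbf 1_c/\sqrt m\in\R^E$ and $\psi_t(w_c)=v_t/m$.

If $c\in\mathcal Z_v$ and $c'\in\mathcal Z_{v'}$, then $c\triangle c'$ contains a path from $v$ to $v'$. It therefore has at least $\|v-v'\|_\infty/2$ edges, and
\[
|\psi_t(w_c)-\psi_t(w_{c'})|^2\le2\|v-v'\|_\infty/m\le4\|w_c-w_{c'}\|^2 .
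\]
So $\psi_t$ extends to a $2$-Lipschitz function from $\R^E$ to $[-1,1]$.

\medskip\noindent\textbf{Step 2: The loss.}
For $x=(x_0,w)$, let $\phi_t(x)=\sin(x_0)\psi_t(w)$. This function is bounded and $2$-Lipschitz. For any $\bar x=(0,\bar w)$,
\begin{equation}\label{eq:sandwich}
|\phi_t(x)-x_0\psi_t(\bar w)|\le2|x_0|\|w-\bar w\|+x_0^2/2\le2\|x-\bar x\|^2 .
\end{equation}
Define
\[
\mathcal I_\mu\phi(x)=\inf_z\Bigl\{\phi(z)+\frac{\|x-z\|^2}{2\mu}\Bigr\},\qquad\mathcal S_\mu\phi=-\mathcal I_\mu(-\phi),\qquad\mathcal R=\mathcal S_{1/8}\,\mathcal I_{1/4}\,\mathcal S_{1/8}.
\]
For bounded uniformly continuous $\phi$, the function $\mathcal S_\mu\mathcal I_{2\mu}\phi$ has a $(1/\mu)$-Lipschitz gradient \citep{lasry1986}. The symmetric form $\mathcal R$ is due to \citet{bernard2010}. Each of these operators preserves order and Lipschitz constants. So $\mathcal R\phi_t$ is $8$-smooth and $2$-Lipschitz.

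On a quadratic $\|x-x_*\|^2/(2b)$ with $b=\pm\frac14$, the three operators successively change $b$ to $b-\frac18$, $b+\frac18$ and $b$. Hence $\mathcal R$ fixes the two functions $x_0\psi_t(\bar w)\pm2\|x-\bar x\|^2$, and \eqref{eq:sandwich} also holds for $\mathcal R\phi_t$. The loss $f(x;(t,y))=y\,\mathcal R\phi_t(x)$ therefore has gradient $y\psi_t(\bar w)e_0$ at $(0,\bar w)$.

\medskip\noindent\textbf{Step 3: The algorithm.}
Given $S$, set $b_t=\prod_{i:t_i=t}y_i$ for $t\in[N]$, where an empty product is $1$. Draw a uniform sign $r$ and an independent uniform vector $z\in\{-M,\dots,M\}^N$. Let $v=2z+rb$, draw $c$ uniformly from $\mathcal Z_v$, and output $(0,w_c)$. Then $\partial_0F_S(A(S))=\frac1{nm}\sum_iy_iv_{t_i}$. When the tags are distinct, $b_{t_i}=y_i$ and so $\E[r\,\partial_0F_S(A(S))\mid S]=1/m$. The expected discrepancy is thus at least $1/(2m)$.

\medskip\noindent\textbf{Step 4: The coupling.}
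Neighbors give vectors $b$ that differ in at most two coordinates. By the triangle inequality, it suffices to show that reversing one coordinate $b_j$ moves the output law by at most $m^{-3/2}$. In the run with $b_j$ reversed, use
\[
(r',z')=\begin{cases}(r,\ z+rb_je_j),&z_j\ne rb_jM,\\(-r,\ z),&z_j=rb_jM.\end{cases}
\]
The two cases map bijectively onto $\{z_j'\ne-r'b_jM\}$ and $\{z_j'=-r'b_jM\}$, so $(r',z')$ is uniform. In the first case $v'=v$, and we keep the same $c$. The second case has probability $1/m$, and there $v'$ is equal or adjacent to $v$. If they are equal, we again keep $c$. If they are adjacent, toggling the edge $vv'$ is a bijection from $\mathcal Z_v$ to $\mathcal Z_{v'}$ that moves $w_c$ by $m^{-1/2}$. The expected displacement is at most $m^{-3/2}$.\qed

\end{document}
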